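\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}

\begin{document}

\title{The Stability Region of Interference Alignment with Adaptive Stream Allocation in Square MIMO Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the traffic that spatial interference alignment (IA) can carry when a central scheduler decides, in every slot, how many streams each of $N$ transmitter-receiver pairs sends. The network is fully connected, the fading is Rayleigh, no symbol extension is used, and each active pair incurs a probing cost. The main obstacle is to describe the feasible allocations when the stream numbers differ. With $n$ antennas at every node, we prove that $(d_1,\dots,d_N)$ is feasible if and only if $d_i+d_k\le n$ for all $i\ne k$ and $(\sum_k d_k-n)^2+\sum_k d_k^2\le n^2$. In particular, $N\ge3$ pairs can send exactly $\lfloor 2nN/(N+1)\rfloor$ streams in total. With $m$ transmit and $n$ receive antennas, we prove that one quadratic inequality decides feasibility, provided that no pair sends more than $mn/(m+n)$ streams. For both systems we obtain the exact stability region. When the rate of a pair depends only on its own stream number and on the total numbers of active pairs and streams, we give a throughput-optimal scheduler whose complexity is linear in $N$ and polynomial in the number of antennas. This covers unlimited backhaul with arbitrary path losses. Finally, in the square system without outage or probing cost, the stability region is an ellipsoid cut by the pairwise bounds, up to a factor $1-2/n$.
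\end{abstract}

\section{Introduction}

When several wireless links share a band, their mutual interference limits the traffic that they can carry. Interference alignment (IA) \cite{CJ} confines the unwanted signals at each receiver to a common subspace and leaves the other dimensions for data. In multiple-input multiple-output (MIMO) networks, this can be done within one channel use by means of the antennas alone. A basic design question is then which stream allocations $(d_1,\dots,d_N)$ the $N$ transmitter-receiver pairs can use simultaneously.

In \cite{YGJK}, a system is called proper when its alignment equations do not outnumber the variables. Properness is necessary for feasibility \cite{RLL,BCT}, but it is not always sufficient. For $N\ge3$ pairs with $n$ antennas per node and a common stream number $d$, the authors of \cite{BCT} showed that IA is feasible exactly when $2n\ge(N+1)d$. Properness is also sufficient when a common $d$ divides the antenna numbers \cite{RLL}, and in symmetric systems where each node has at least $2d$ antennas \cite{RLW}. The symmetric three-user channel is solved in \cite{BCT,WGJ}. All of these closed-form conditions assume equal stream numbers. For unequal ones, \cite{RLW} gives a sufficient rank condition and \cite{GBS} gives a randomized polynomial-time test. These tools examine one allocation at a time. They do not reveal the shape of the feasible set or how to optimize over it. For arbitrarily specified channel matrices, maximizing the total number of streams is NP-hard \cite{RSL}.

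The whole feasible set matters once the traffic is random. The relevant performance measure is then the stability region, that is, the set of arrival rates for which the queues can be kept stable. It is attained by the Max-Weight rule \cite{TE,GNT}, which maximizes a queue-weighted sum of rates in each slot. This approach has been applied to zero forcing with quantized feedback \cite{HL}, and to systems in which acquiring channel state information (CSI) takes part of the slot \cite{CPAK,DADS}. Deghel, Assaad, Debbah and Ephremides \cite{DADE} applied it to IA in a time-division duplex (TDD) network with probing cost and limited backhaul. Their stability analysis fixes a common stream number, assumes feasibility, and optimizes the set of active pairs. They observed that switching between IA and single-pair transmission can enlarge the stability region.

Those two modes are particular stream allocations, and unequal queues call for many others. In this paper, we let the scheduler choose the allocation itself. We treat the \emph{square system}, with $n$ antennas at every node and no restriction on the feasible allocations. We also treat the \emph{capped system}, with $m$ transmit antennas, $n$ receive antennas and at most $mn/(m+n)$ streams per pair. Our main result gives the feasible allocations of both systems in closed form. In the square system, they are the integer points of an ellipsoid that satisfy $d_i+d_k\le n$. The condition of \cite{BCT} is the diagonal of this set. To our knowledge, the complete set was not previously known in closed form for an arbitrary number of pairs.

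Feasibility thus depends only on the sum of the stream numbers, the sum of their squares, and the two largest of them. This yields the exact stability region. It also makes the Max-Weight problem solvable in polynomial time for a class of rate models that includes unlimited backhaul with arbitrary path losses.

The proof starts from Schofield's recursive criterion for subrepresentations of quivers \cite{Sch}. We claim no novelty for this criterion or for its direct translation to IA. The closest use of it that we know is due to Reineke \cite{Rei}. He reduced it to one quadratic inequality for quivers with two vertices, and showed by an example that such a reduction can fail with three. Our quiver has $2N$ vertices with unequal subspace dimensions, and the new work lies in the inequalities that remove the recursion in this setting.

Section \ref{sec:model} describes the model. The feasible allocations are derived in Section \ref{sec:feas}. Section \ref{sec:stab} studies the stability region and compares it with equal-stream scheduling, and Section \ref{sec:alg} presents the scheduler. Numerical examples are given in Section \ref{sec:num} and conclusions in Section \ref{sec:concl}.

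\emph{Notation}: Matrices and vectors are written in bold. The norm $\|\cdot\|$ is Euclidean, and inequalities between vectors hold entrywise. For a set $\mathcal X\subset\mathbb R_+^N$, $\mathcal{CH}\,\mathcal X$ is the set of nonnegative vectors dominated by a point of the convex hull of $\mathcal X$. For $x\in[0,1]$ we put $\bar x=1-x$.

\section{System Model}
\label{sec:model}

We use the network of \cite{DADE}, with stream numbers that may change from slot to slot. There are $N\ge2$ pairs. Each transmitter has $m$ antennas and each receiver has $n$. The channel from transmitter $i$ to receiver $k$ is $\sqrt{\zeta_{ki}}\,\mathbf H_{ki}$, where $\zeta_{ki}>0$ is the path loss. The entries of the $n\times m$ matrices $\mathbf H_{ki}$ are independent $\mathcal{CN}(0,1)$ variables, drawn afresh in every slot. The noise variance is $\sigma^2$.

\subsection{Interference Alignment with Unequal Stream Numbers}

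An \emph{allocation} is an integer vector $\bd=(d_1,\dots,d_N)$ with $0\le d_k\le\min(m,n)$. Pair $k$ is active if $d_k>0$. We write
\begin{equation}
L=|\{k:d_k>0\}|,\qquad D=\sum_k d_k,\qquad S=\sum_k d_k^2 .
\end{equation}

\begin{defi}[Feasibility]
An allocation is feasible if, for almost all channels, there are matrices $\mathbf V_i\in\mathbb C^{m\times d_i}$ and $\mathbf U_k\in\mathbb C^{n\times d_k}$ with orthonormal columns such that
\begin{equation}
\mathbf U_k^H\mathbf H_{ki}\mathbf V_i=\mathbf 0\qquad\text{for all } i\ne k. \label{eq:IA}
\end{equation}
\end{defi}

The channels for which \eqref{eq:IA} is solvable form a closed algebraic set. Hence a feasible allocation can be aligned for every channel, and an infeasible one only with probability zero \cite{GBS}. The filters are computed from the cross channels. Therefore $\mathbf U_k^H\mathbf H_{kk}\mathbf V_k$ has independent $\mathcal{CN}(0,1)$ entries, and receiver $k$ separates its own streams by zero forcing.

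We denote by $\mathcal F$ the set of allocations available to the scheduler. In the \emph{square system}, $m=n$ and $\mathcal F$ contains all feasible allocations. In the \emph{capped system}, $m$ and $n$ are arbitrary and $\mathcal F$ contains the feasible allocations with $\max_kd_k\le mn/(m+n)$.

\subsection{Rate Model and Cost of Probing}

Probing an active pair takes a fraction $\theta\ge0$ of the slot, with $N\theta<1$. A stream delivers $(1-L\theta)R$ bits if its signal-to-interference-plus-noise ratio reaches a threshold $\tau$, and nothing otherwise. Let $\alpha_{ki}$ be $\zeta_{ki}$ times the power of one stream of transmitter $i$.

In the \emph{perfect case}, the backhaul is unlimited. In the \emph{imperfect case}, the filters are computed from $B$-bit quantizations of the directions of the vectorized cross channels. We use the quantization cell model of \cite{DADE}, with $Q=mn-1\ge1$. In this model, given the quantized directions, the channel components orthogonal to them are independent and isotropic. Their squared norms are Gamma distributed with shape $Q$ and scale $2^{-B/Q}$. The next formula is a version of \cite[Theorem 1]{DADE}.

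\begin{proposition}
\label{pr:rate}
In the imperfect case, the mean service rate of an active pair $k$ under a feasible allocation is
\begin{equation}
r_k(\bd)=(1-L\theta)\,d_kR\,e^{-\sigma^2\tau/\alpha_{kk}}\prod_{i\ne k,\ d_i>0}\Big(1+2^{-B/Q}\,\frac{\tau\alpha_{ki}}{\alpha_{kk}}\Big)^{-d_i}. \label{eq:rate}
\end{equation}
In the perfect case, the product is replaced by $1$.
\end{proposition}
\begin{proof}
The zero-forcing gain of a stream is exponential with mean $1$. Condition on the direct channels and the quantized directions. Each orthogonal component is then Gaussian, with variance $2^{-B/Q}$ per dimension. The combiner of the stream and the $d_i$ columns of $\mathbf V_i$ define $d_i$ orthonormal linear forms in $\mathbf H_{ki}$, all of which vanish on the quantized direction. So the leakage from transmitter $i$ is $\alpha_{ki}2^{-B/Q}$ times a sum of $d_i$ independent unit exponentials. The law of the total leakage $I$ does not depend on the conditioning, and thus $I$ is independent of the gain. The success probability is $\mathbb E\,e^{-\tau(\sigma^2+I)/\alpha_{kk}}$, which gives \eqref{eq:rate}. In the perfect case $I=0$.
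\end{proof}

We call a rate model \emph{aggregate} if
\begin{equation}
r_k(\bd)=f_k(d_k,L,D) \label{eq:agg}
\end{equation}
for nonnegative functions $f_k$ with $f_k(0,\cdot,\cdot)=0$. The perfect case is aggregate for all path losses, whether the power is fixed per stream or per transmitter. The imperfect case is aggregate when all streams have the same fixed power and $\zeta_{ki}$, $i\ne k$, depends only on $k$. Indeed, the product in \eqref{eq:rate} is then a power with exponent $D-d_k$. A model remains aggregate if the rates for $L=1$ are replaced by those of singular value precoding, as in the switching policy of \cite{DADE}.

The \emph{outage-free model} is $r_k(\bd)=(1-L\theta)Rd_k$. It is the limit of the perfect case as $\sigma^2\to0$.

\subsection{Queues, Stability and Scheduling}

The arrivals $A_k(t)$ are bounded, independent of the channels and i.i.d.\ over time, with mean vector $\ba$. If $B_k(t)$ bits are offered to pair $k$ in slot $t$, its queue evolves as
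\begin{equation}
q_k(t+1)=\max\{q_k(t)-B_k(t),0\}+A_k(t). \label{eq:queue}
\end{equation}
A policy selects $\bd(t)\in\mathcal F$ before the channels of slot $t$ are probed. It may use the entire past. Given this past and $\bd(t)$, the bounded vector $\mathbf B(t)$ has mean $\br(\bd(t))$.

\begin{defi}[Stability Region]
The system is stable if $\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_k\mathbb E\,q_k(t)<\infty$. The stability region $\Lambda$ is the closure of the set of vectors $\ba$ for which some policy makes the system stable.
\end{defi}

The Max-Weight policy chooses
\begin{equation}
\bd(t)\in\operatorname*{arg\,max}_{\bd\in\mathcal F}\ \bq(t)\cdot\br(\bd). \label{eq:MW}
\end{equation}
The following fact is standard \cite{TE,GNT}.

\begin{lemma}
\label{le:MW}
We have $\Lambda=\mathcal{CH}\{\br(\bd):\bd\in\mathcal F\}$. Policy \eqref{eq:MW} is throughput optimal: it stabilizes every $\ba\ge\mathbf0$ such that $\ba+\epsilon\mathbf 1\in\Lambda$ for some $\epsilon>0$.
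\end{lemma}
\begin{proof}
By \eqref{eq:queue}, $\ba\le\frac1T\mathbb E\,\bq(T)+\frac1T\sum_{t<T}\mathbb E\,\br(\bd(t))$. In a stable system the first term tends to zero along a subsequence, so $\ba$ belongs to the stated set. Conversely, suppose that $\ba+\epsilon\mathbf1$ belongs to it. Then \eqref{eq:MW} gives $\bq\cdot\br(\bd(t))\ge\bq\cdot\ba+\epsilon\sum_kq_k$. The conditional drift of $\frac12\|\bq\|^2$ is therefore at most $C-\epsilon\sum_kq_k$ for a constant $C$. Summing over $t$ proves stability.
\end{proof}

Lemma \ref{le:MW} leaves two tasks: to find $\mathcal F$, and to solve \eqref{eq:MW}.

\section{Derivation of the Feasible Stream Allocations}
\label{sec:feas}

We first recall Schofield's criterion and turn it into a numerical condition. We then state two inequalities, from which the main theorem follows.

\subsection{A Recursive Criterion}

Consider a finite directed graph without oriented cycles, called a quiver. A representation with dimension vector $\gamma$ attaches the space $\mathbb C^{\gamma_p}$ to each vertex $p$ and a linear map to each arrow. A subrepresentation is a family of subspaces, one per vertex, such that each map sends the subspace at its tail into the subspace at its head. We write $\beta\hookrightarrow\gamma$ if every representation with dimension vector $\gamma$ has a subrepresentation with dimension vector $\beta$. The Euler form is
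\[
\langle\beta,\gamma\rangle=\sum_p\beta_p\gamma_p-\sum_{p\to p'}\beta_p\gamma_{p'} .
\]

\begin{lemma}[Schofield \cite{Sch}; see {\cite[Theorem 2.1]{Rei}}]
\label{le:Sch}
For dimension vectors $\beta\le\gamma$, we have $\beta\hookrightarrow\gamma$ if and only if $\langle\beta',\gamma-\beta\rangle\ge0$ for all $\beta'\hookrightarrow\beta$. In particular, $\beta\hookrightarrow\gamma$ implies $\langle\beta,\gamma-\beta\rangle\ge0$.
\end{lemma}

Our quiver has one vertex for each transmitter and one for each receiver. It has an arrow from transmitter $i$ to receiver $k$ whenever $i\neq k$. Condition \eqref{eq:IA} says that $\mathbf H_{ki}$ sends the span of $\mathbf V_i$ into the orthogonal complement of the span of $\mathbf U_k$. Listing the transmitters first, $\bd$ is therefore feasible if and only if
\begin{equation}
\beta:=(\bd;\,n\mathbf1-\bd)\ \hookrightarrow\ \gamma:=(m\mathbf1;\,n\mathbf1). \label{eq:beta}
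\end{equation}

For real vectors $\mathbf0\le\bv,\bu\le\bd$, we write
\[
V=\sum_kv_k,\qquad U=\sum_ku_k,\qquad \psi(\bv)=\sum_kv_k(d_k-v_k).
\]

\begin{lemma}
\label{le:wit}
If an allocation $\bd$ is infeasible, then there are nonnegative vectors $\bv\le\bd$, $\mathbf z\le n\mathbf1-\bd$ and $\mathbf j$ such that
\begin{gather}
j_k-z_k=V-v_k-n+d_k\quad\text{for all }k, \label{eq:jz}\\
\sum_kj_kz_k\le\psi(\bv),\qquad j_1z_1\le\sum_{i\ge2}v_i(d_i-v_i), \label{eq:budget}\\
\Delta:=\sum_iv_i(m-d_i)-\sum_kd_kj_k<0. \label{eq:Delta}
\end{gather}
Moreover, there is a real vector $\mathbf0\le\bu\le\bd$ such that, for every set $\mathcal K$ of pairs,
\begin{equation}
\sum_{k\in\mathcal K}d_kj_k\le\sum_{k\in\mathcal K}u_k(V-v_k-n+d_k)+2\sqrt{\sum_{k\in\mathcal K}j_kz_k}\ \sqrt{\sum_{k\in\mathcal K}u_k(d_k-u_k)} . \label{eq:CS}
\end{equation}
\end{lemma}
\begin{proof}
By Lemma \ref{le:Sch}, there is $\beta'=(\bv;\mathbf w)\hookrightarrow\beta$ with $\langle\beta',\gamma-\beta\rangle<0$. Put $j_k=V-v_k-w_k$ and $z_k=n-d_k-w_k$. Then \eqref{eq:jz} holds and $\langle\beta',\gamma-\beta\rangle=\Delta$.

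In a subrepresentation with dimension vector $\beta'$, the images at receiver $k$ span at most $V-v_k$ dimensions. We may thus replace $w_k$ by $\min(w_k,V-v_k)$. This preserves $\beta'\hookrightarrow\beta$, does not increase $\Delta$, and makes $j_k\ge0$.

The last statement of Lemma \ref{le:Sch} gives
\[
0\le\langle\beta',\beta-\beta'\rangle=\psi(\bv)-\sum_kj_kz_k .
\]
The relation $\beta'\hookrightarrow\beta$ also holds on the subquiver formed by receiver $1$ and transmitters $2,\dots,N$, because each of its representations extends to the whole quiver. Applying the same statement there gives the second inequality in \eqref{eq:budget}.

Finally, let $u_k=d_kj_k/(j_k+z_k)$, with $u_k=0$ if $j_k=z_k=0$. Direct substitution shows that
\[
d_kj_k=u_k(j_k-z_k)+2\sqrt{j_kz_k\,u_k(d_k-u_k)} .
\]
Summing over $\mathcal K$, and using \eqref{eq:jz} and the Cauchy--Schwarz inequality, gives \eqref{eq:CS}.
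\end{proof}

\subsection{Removing the Recursion}

The first inequality applies when no pair exceeds the cap.

\begin{lemma}
\label{le:cap}
Suppose that $\max_kd_k\le mn/(m+n)$ and $D^2+S\le(m+n)D$. Then, for all real $\mathbf0\le\bv,\bu\le\bd$,
\begin{equation}
\sum_kv_k(m-d_k)+\sum_ku_k(n-d_k)-UV+\bu\cdot\bv\ \ge\ 2\sqrt{\psi(\bv)\psi(\bu)}. \label{eq:cap}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:cap}.
\end{proof}

The second inequality is needed when one pair, say pair $1$, uses more than half of its antennas. A tilde indicates that a sum is restricted to $k\ge2$, as in $\tilde D$, $\tilde S$, $\tilde V$, $\tilde U$ and $\tilde\psi$.

\begin{lemma}
\label{le:big}
Let $0<e\le d_1$, and let $d_2,\dots,d_N\in[0,e]$ be not all zero, with
\begin{equation}
\tilde D^2-2e\tilde D+\tilde S\le2ed_1. \label{eq:bigproper}
\end{equation}
Let $\mathbf0\le\bv,\bu\le\bd$ and $w,w'\in[0,e]$ be such that
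\[
g:=\tilde\psi(\bv)-(e-w)(\tilde V-w)\ge0,\qquad g':=\tilde\psi(\bu)-(e-w')(\tilde U-w')\ge0 .
\]
Then
\begin{equation}
\sum_{k\ge2}\big[(v_k+u_k)(e-d_k)+u_kv_k\big]-\tilde U\tilde V+d_1(w+w')\ \ge\ g+g'. \label{eq:big}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:big}.
\end{proof}

We can now characterize $\mathcal F$.

\begin{theorem}
\label{th:feas}
Let $\bd$ be an allocation for any number of pairs.
\begin{itemize}
\item[(a)] If $m=n$, then $\bd$ is feasible if and only if
\begin{equation}
d_i+d_k\le n\ \text{ for all } i\ne k,\qquad\text{and}\qquad D^2+S\le2nD. \label{eq:square}
\end{equation}
\item[(b)] For any $m$ and $n$, if $\max_kd_k\le mn/(m+n)$, then $\bd$ is feasible if and only if
\begin{equation}
D^2+S\le(m+n)D. \label{eq:proper}
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
\textbf{Step 1: Necessity.} This part is known \cite{RLL,BCT}. For the vectors in \eqref{eq:beta},
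\[
\langle\beta,\gamma-\beta\rangle=(m+n)D-D^2-S,
\]
so Lemma \ref{le:Sch} gives the quadratic inequalities. If $m=n$, then $\mathbf H_{ki}$ is almost surely invertible. The spans of $\mathbf H_{ki}\mathbf V_i$ and $\mathbf U_k$ are then orthogonal subspaces of dimensions $d_i$ and $d_k$, so $d_i+d_k\le n$.

\textbf{Step 2: Sufficiency in (b).} Suppose that $\bd$ satisfies \eqref{eq:proper} and is infeasible, and take the vectors of Lemma \ref{le:wit}. Apply \eqref{eq:CS} to the set of all pairs, and use \eqref{eq:budget}. This gives
\[
\Delta\ge\sum_kv_k(m-d_k)+\sum_ku_k(n-d_k)-UV+\bu\cdot\bv-2\sqrt{\psi(\bv)\psi(\bu)} .
\]
The right-hand side is nonnegative by Lemma \ref{le:cap}, which contradicts \eqref{eq:Delta}.

\textbf{Step 3: Sufficiency in (a).} If all $d_k\le n/2$, part (b) applies. An allocation with one active pair is clearly feasible. We may therefore assume that $d_1>n/2$ and that another pair is active. Put $e=n-d_1$. Then $0<e<d_1$ and $d_k\le e$ for $k\ge2$. Substituting $n=d_1+e$, $D=d_1+\tilde D$ and $S=d_1^2+\tilde S$ in the quadratic inequality gives \eqref{eq:bigproper}.

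Suppose that $\bd$ is infeasible, and take the vectors of Lemma \ref{le:wit}. Let $w=e-z_1\in[0,e]$. By \eqref{eq:jz}, $j_1=\tilde V-w$. Put $p=v_1(d_1-v_1)$. The inequalities \eqref{eq:budget} become
\[
g:=\tilde\psi(\bv)-(e-w)(\tilde V-w)\ge0,\qquad \sum_{k\ge2}j_kz_k\le p+g .
\]
Applying \eqref{eq:CS} with $\mathcal K=\{2,\dots,N\}$, we obtain
\begin{equation}
\begin{split}
\Delta\ge{}&\sum_{k\ge2}\big[(v_k+u_k)(e-d_k)+u_kv_k\big]-\tilde U\tilde V+d_1w\\
&+v_1e+(d_1-v_1)\tilde U-2\sqrt{(p+g)\,\tilde\psi(\bu)} .
\end{split}\label{eq:step3}
\end{equation}

Split $\tilde\psi(\bu)=p'+g'$ into nonnegative parts in the ratio $p:g$. If $p=g=0$, any split will do. Then
\[
\sqrt{(p+g)\,\tilde\psi(\bu)}=\sqrt{pp'}+\sqrt{gg'} .
\]
Since $0\le p'\le\tilde\psi(\bu)\le e\tilde U$, there is $w'\in[0,\min(e,\tilde U)]$ with $(e-w')(\tilde U-w')=p'$. The arithmetic-geometric mean inequality gives
\[
v_1(e-w')+(d_1-v_1)(\tilde U-w')\ge2\sqrt{pp'},\qquad g+g'\ge2\sqrt{gg'} .
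\]
Hence the second line of \eqref{eq:step3} is at least $d_1w'-g-g'$. Lemma \ref{le:big} now gives $\Delta\ge0$, which contradicts \eqref{eq:Delta}.
\end{proof}

The cap in part (b) cannot simply be dropped. For $m=4$ and $n=8$, the allocation $(3,3,3)$ satisfies \eqref{eq:proper}, yet it is infeasible by \cite[Theorem 5]{BCT}. Here the cap equals $8/3$.

\section{Stability Analysis}
\label{sec:stab}

\subsection{The Stability Region and Its Shape}

\begin{theorem}
\label{th:region}
For each rate model of Section \ref{sec:model}, and for all path losses, the square system has the stability region
\begin{equation}
\Lambda=\mathcal{CH}\big\{\br(\bd):\ \bd\in\mathcal E_n\cap\mathbb Z^N\big\},
\end{equation}
where
\begin{equation}
\mathcal E_n=\Big\{\bx\in\mathbb R_+^N:\ \Big(\sum_kx_k-n\Big)^2+\|\bx\|^2\le n^2,\quad x_i+x_k\le n\ \text{ for } i\ne k\Big\}.
\end{equation}
For the capped system, the same formula holds with $\bd$ ranging over the nonnegative integer vectors that satisfy the cap and \eqref{eq:proper}.
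\end{theorem}
\begin{proof}
The integer points of $\mathcal E_n$ have entries at most $n$, and they are exactly the allocations that satisfy \eqref{eq:square}. The result follows from Theorem \ref{th:feas} and Lemma \ref{le:MW}.
\end{proof}

The set $\mathcal E_n$ is convex, and $\mathcal E_n=n\mathcal E_1$. For $\bx\neq\mathbf0$, its quadratic constraint reads
\begin{equation}
X+\|\bx\|^2/X\le2n,\qquad X=\sum_kx_k. \label{eq:gauge}
\end{equation}
The partial derivatives of the left-hand side are $1+2x_k/X-\|\bx\|^2/X^2\ge0$. Thus decreasing a coordinate, while keeping it nonnegative, never takes a point out of $\mathcal E_n$.

For the rest of this section, we consider the square system in the outage-free model. We show that the integrality of the stream numbers costs at most a factor $1-2/n$, however large $N$ is. For a set $\mathcal L$ of pairs, let $\mathcal E_n^{\mathcal L}$ consist of the points of $\mathcal E_n$ that vanish outside $\mathcal L$. Define
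\begin{equation}
\hat\Lambda=\mathcal{CH}\ \bigcup_{\mathcal L}\ (1-|\mathcal L|\theta)\,R\,\mathcal E_n^{\mathcal L}.
\end{equation}
When $\theta=0$, we simply have $\hat\Lambda=R\,\mathcal E_n$.

\begin{theorem}
\label{th:shape}
In the outage-free square system with $n\ge3$,
\begin{equation}
(1-2/n)\,\hat\Lambda\ \subseteq\ \Lambda\ \subseteq\ \hat\Lambda .
\end{equation}
\end{theorem}
\begin{proof}
The right inclusion follows from Theorem \ref{th:region}. For the left one, take $\bx\in(1-2/n)\mathcal E_n^{\mathcal L}=\mathcal E_{n-2}^{\mathcal L}$ and round it by systematic sampling \cite{Mad}. That is, with $\xi$ uniform on $[0,1)$, put
\[
d_k=\lfloor\xi+x_1+\dots+x_k\rfloor-\lfloor\xi+x_1+\dots+x_{k-1}\rfloor .
\]
Then $\mathbb E\,\bd=\bx$, $0\le d_k<x_k+1$ and $D<X+1$. Moreover, $\bd$ vanishes outside $\mathcal L$.

We check that every outcome satisfies \eqref{eq:square}. The pairwise bounds follow from $x_i+x_k\le n-2$. If $D\le n$, then $D^2+S\le2D^2\le2nD$. Suppose that $D>n$. From
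\[
S\le\bd\cdot\bx+D\le\tfrac12(S+\|\bx\|^2)+D
\]
we get $S\le\|\bx\|^2+2D$. Since $0<D-n+1<X-n+2$, it follows that
\[
D^2+S-2nD\le(D-n+1)^2+\|\bx\|^2-(n-1)^2\le(n-2)^2-(n-1)^2<0 .
\]
So $\bd$ is always feasible, and $\mathbb E\,\br(\bd)\ge(1-|\mathcal L|\theta)R\bx$. Hence $(1-|\mathcal L|\theta)R\bx\in\Lambda$. Since $\mathcal{CH}\,\Lambda=\Lambda$, the left inclusion follows.
\end{proof}

\subsection{The Maximum Total Load}

With a common stream number, $L\ge3$ pairs can send $L\lfloor2n/(L+1)\rfloor$ streams \cite{BCT}. The next result gives the maximum over all allocations.

\begin{theorem}
\label{th:sum}
In the square system, the largest number of streams that $L$ given pairs can send simultaneously is
\begin{equation}
D_{\max}(L)=\begin{cases}n,&L=1,2,\\[1mm] \left\lfloor\dfrac{2nL}{L+1}\right\rfloor,&L\ge3.\end{cases}
\end{equation}
In the outage-free model, the largest total arrival rate in $\Lambda$ is $R\max_{1\le L\le N}(1-L\theta)D_{\max}(L)$, and it is attained with equal arrival rates.
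\end{theorem}
\begin{proof}
For $L\le2$, the pairwise bound gives $D\le n$, and one pair can send $n$ streams. Let $L\ge3$. Since $S\ge D^2/L$, condition \eqref{eq:square} implies $D\le2nL/(L+1)$.

Conversely, write $D=\lfloor2nL/(L+1)\rfloor=Lp+j$ with $0\le j<L$. Give $p+1$ streams to $j$ pairs, and $p$ streams to the other $L-j$ pairs. If $j=0$, then $2n\ge(L+1)p\ge4p$, and \eqref{eq:square} holds. If $j\ge1$, then $2n\ge D+D/L>D+p$. By integrality,
\[
2n\ge D+p+1\ge4p+j+1 .
\]
As $S\le(p+1)D$, the first inequality gives $D^2+S\le2nD$. The second gives $n\ge2p+1$ when $j=1$, and $n\ge2p+2$ when $j\ge2$. These are the pairwise bounds.

The formula for the total rate now follows from Theorem \ref{th:region}. Averaging an optimal allocation over all permutations of the pairs makes the rates equal.
\end{proof}

\subsection{Comparison with Equal-Stream Scheduling}

Call a policy \emph{equal-stream} if, in each slot, all active pairs send the same number of streams. This number may vary from slot to slot. The class contains the policies of \cite{DADE}, including the one that switches between IA and single-pair transmission. Its loss does not vanish with many antennas.

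\begin{proposition}
\label{pr:equal}
Consider the outage-free square system with $\theta=0$. Let pair $1$ carry a share $y=\sqrt2-1$ of the traffic, and let the other pairs share the rest equally. Take the ratio of the largest total load in $\Lambda$ to the supremum of the total loads that equal-stream policies can stabilize. As $n,N\to\infty$, its lower limit is at least $(1+\sqrt2)/2$.
\end{proposition}
\begin{proof}
For a nonzero equal-stream allocation, $S/D=\max_kd_k$. So \eqref{eq:square} gives $D+d_1\le2n$. By the argument of Lemma \ref{le:MW}, equal-stream policies require $\sum_ka_k+a_1\le2nR$. Their total load is thus at most $2nR/(1+y)$.

Let $\mathbf p$ be the vector of traffic shares. By Theorem \ref{th:shape} and \eqref{eq:gauge}, $\Lambda$ contains the multiple of $\mathbf p$ with total load
\[
(n-2)R\,\min\Big\{\frac2{1+\|\mathbf p\|^2},\ \frac1{\max_{i\ne k}(p_i+p_k)}\Big\}.
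\]
As $N\to\infty$, the minimum tends to $\min\{2/(1+y^2),1/y\}=2/(1+y^2)$. The lower limit of the ratio is therefore at least $(1+y)/(1+y^2)=(1+\sqrt2)/2$.
\end{proof}

\section{Algorithmic Design for Aggregate Rate Models}
\label{sec:alg}

A direct solution of \eqref{eq:MW} would enumerate the allocations and test each of them. Theorem \ref{th:feas} lets us process the pairs one at a time, while remembering only a few running totals.

In the square system, the pairwise bounds hold if and only if there is an integer $e\in[0,n/2]$ with the following property: at most one entry of $\bd$ exceeds $e$, and no entry exceeds $x_{\max}:=n-e$. For the direct implication, take $e$ to be the second largest entry. The converse is immediate. In the capped system, we use the single value $e=x_{\max}=\lfloor mn/(m+n)\rfloor$.

Algorithm \ref{al:dp} uses a state $(\ell,p,s,b)$. Among the pairs already processed, it records the number of active pairs, the sum of the stream numbers, the sum of their squares, and the number of entries above $e$.

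\begin{algorithm}[ht]
\caption{Exact Max-Weight stream allocation}
\label{al:dp}
\begin{algorithmic}[1]
\For{all integers $1\le L\le\min(N,D)$ with $D<m+n$, and all values of $e$}
\State Give the state $(0,0,0,0)$ of layer $0$ the value $0$.
\For{$k=1,\dots,N$}
\State Extend each state $(\ell,p,s,b)$ of layer $k-1$ by each $x\in\{0,\dots,x_{\max}\}$.
\State The new state is $(\ell+1_{x>0},\,p+x,\,s+x^2,\,b+1_{x>e})$; add $q_kf_k(x,L,D)$ to the value.
\State Discard the states that are not entrywise at most $(L,\,D,\,D(m+n-D),\,1)$.
\State For each remaining state, keep its best value and a corresponding predecessor.
\EndFor
\State Record the best state of layer $N$ with $\ell=L$ and $p=D$, if there is one.
\EndFor
\State Return the allocation of the best recorded state, or $\mathbf0$ if there is none.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{th:alg}
Consider the square or the capped system with an aggregate rate model. Algorithm \ref{al:dp} solves \eqref{eq:MW} exactly, and is thus throughput optimal. It uses $O(N(m+n)^8)$ arithmetic operations and evaluations of the functions $f_k$. Moreover, membership in $\Lambda$ is the feasibility problem of an explicit linear program with $O(N(m+n)^8)$ variables and constraints.
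\end{theorem}
\begin{proof}
A nonzero allocation in $\mathcal F$ has $1\le L\le D$ and $0<S\le D(m+n-D)$, so $D<m+n$. For each triple $(L,D,e)$, the states and their extensions form a layered directed graph. Join the initial states of these graphs to a common source. Join the states of layer $N$ with $\ell=L$ and $p=D$ to a common sink. Add a direct arc from the source to the sink for the zero allocation.

By Theorem \ref{th:feas}, the allocations read along the source-to-sink paths are exactly those in $\mathcal F$. By \eqref{eq:agg}, the value of a path is $\bq\cdot\br(\bd)$. The algorithm computes a path of maximum value, so it solves \eqref{eq:MW}.

Since $D(m+n-D)\le(m+n)^2/4$, each layer has $O((m+n)^4)$ states and $O((m+n)^5)$ outgoing arcs. There are $O((m+n)^3)$ triples. The graph therefore has $O(N(m+n)^8)$ arcs, and each is processed once.

For the last statement, we use the flow formulation of a dynamic program \cite{MRC}. A nonnegative unit flow in an acyclic graph is a convex combination of paths. Hence $\ba\ge\mathbf0$ lies in $\Lambda$ if and only if some such flow $\phi$ satisfies
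\[
a_k\le\sum\phi(\text{arc})\,f_k(x,L,D)\qquad\text{for every }k,
\]
where the sum runs over the arcs that enter layer $k$. All of these conditions are linear.
\end{proof}

\section{Numerical Results}
\label{sec:num}

We take $m=n=7$ and $\theta=0.01$, as in \cite{DADE}. All values below are evaluated directly from Theorems \ref{th:feas} and \ref{th:sum}.

For $N=4$, the maximal feasible allocations are the permutations of
\[
(7,0,0,0),\quad(6,1,1,1),\quad(5,2,2,1),\quad(4,3,3,0),\quad(4,3,2,2),\quad(3,3,3,2).
\]
Only the first is an equal-stream allocation. Both conditions in \eqref{eq:square} are needed: $(4,4,0,0)$ violates only a pairwise bound, whereas $(5,2,2,2)$ violates only the quadratic one.

\begin{table}[ht]
\centering
\caption{Maximum total number of streams for $m=n=7$}
\label{tab}
\begin{tabular}{|l||c|c|c|c|c|c|}
\hline
Number of pairs $L$&1&2&3&4&5&6\\ \hline\hline
Same stream number for all $L$ pairs&7&6&9&8&10&12\\ \hline
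Arbitrary stream numbers&7&7&10&11&11&12\\ \hline
\end{tabular}
\end{table}

Table \ref{tab} compares the total numbers of streams. Consider $N=4$ pairs with equal arrival rates in the outage-free model. Equal-stream policies support a total load of at most $0.97\times9R=8.73R$, which corresponds to rotating among groups of three pairs. The stability region extends to $0.96\times11R=10.56R$, which corresponds to rotating the allocation $(3,3,3,2)$. Unequal allocations thus give a gain of about $21\%$ here, even though the traffic is balanced.

\section{Conclusion}
\label{sec:concl}

We have found all the stream allocations that spatial IA supports in a square MIMO network: they are the integer points of an ellipsoid that obey the pairwise antenna bounds. In rectangular networks, a single quadratic inequality suffices up to $mn/(m+n)$ streams per pair. These descriptions give the exact stability region of IA under centralized scheduling with probing cost. For aggregate rate models, they also give a polynomial-time throughput-optimal scheduler.

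We have not characterized rectangular networks above the cap. Also, in the imperfect case with arbitrary cross path losses, Theorem \ref{th:region} still gives the stability region, but Algorithm \ref{al:dp} does not apply.

\appendices

\section{Proof of Lemma \ref{le:cap}}
\label{app:cap}

The case $\bd=\mathbf0$ is trivial. Otherwise, let $\delta=\max_kd_k>0$. The cap gives
\begin{equation}
\delta<\min(m,n),\qquad(m-\delta)(n-\delta)\ge\delta^2. \label{eq:delta}
\end{equation}

\textbf{Step 1: Reduction to four variables.} Put $x=\bd\cdot\bv/S$ and $y=\bd\cdot\bu/S$, which lie in $[0,1]$, and let $\omega=\sqrt{x\bar xy\bar y}$. Write $\bv=x\bd+\bv'$ and $\bu=y\bd+\bu'$, so that $\bv'$ and $\bu'$ are orthogonal to $\bd$. Then
\[
\psi(\bv)+\|\bv'\|^2=Sx\bar x,\qquad\psi(\bu)+\|\bu'\|^2=Sy\bar y,\qquad\bu\cdot\bv\ge Sxy-\|\bu'\|\|\bv'\| .
\]
By the Cauchy--Schwarz inequality, $\sqrt{\psi(\bv)\psi(\bu)}+\|\bu'\|\|\bv'\|\le S\omega$. Consequently,
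\[
\bu\cdot\bv-2\sqrt{\psi(\bv)\psi(\bu)}\ge Sxy-2S\omega,
\]
and it is enough to prove that
\begin{equation}
F:=mV+nU-UV-S(x+y-xy)\ \ge\ 2S\omega. \label{eq:F}
\end{equation}

Let $D_*$ be the larger root of $t^2-(m+n)t+S$. This polynomial is nonpositive at $D$, so $D_*\ge D$. Define
\[
b=S/\delta,\qquad c=D_*-b,\qquad\eta=\delta c/D_* .
\]
Then $\delta\le b\le D\le D_*$ and $0\le\eta\le c$. Since $m+n=D_*+S/D_*$, we have
\begin{equation}
m+n=b+c+\delta-\eta. \label{eq:mn}
\end{equation}
Write $V=V_0+xb$ and $U=U_0+yb$. Then $V_0=\sum_kv_k(1-d_k/\delta)$ lies in $[0,D-b]\subseteq[0,c]$, and so does $U_0$.

We prove \eqref{eq:F} for all $V_0,U_0\in[0,c]$ and $x,y\in[0,1]$. The function $F$ is affine in each of these four variables separately. We may therefore assume that $V_0,U_0\in\{0,c\}$. For each such choice,
\[
F/b=f_{00}\,\bar x\bar y+f_{10}\,x\bar y+f_{01}\,\bar xy+f_{11}\,xy,
\]
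where $f_{ij}$ is the value of $F/b$ at $(x,y)=(i,j)$. Since $S=\delta b$, the arithmetic-geometric mean inequality gives \eqref{eq:F} whenever
\begin{equation}
f_{00},f_{10},f_{01},f_{11}\ge0\qquad\text{and}\qquad f_{10}f_{01}\ge\delta^2. \label{eq:corner}
\end{equation}

\textbf{Step 2: The four choices of $(V_0,U_0)$.} For $(0,0)$, equation \eqref{eq:mn} gives
\[
f_{00}=0,\qquad f_{10}=m-\delta,\qquad f_{01}=n-\delta,\qquad f_{11}=c-\eta .
\]
For $(c,c)$, it gives
\[
f_{00}=c(m+n-c)/b,\qquad f_{10}=m-\delta+\eta,\qquad f_{01}=n-\delta+\eta,\qquad f_{11}=0 .
\]
In both cases \eqref{eq:corner} follows from \eqref{eq:delta} and $0\le\eta\le c\le m+n$.

For $(c,0)$, the value of $F$ is its value for $(0,0)$ plus $c(m-yb)$. This proves \eqref{eq:F} if $b\le m$. Suppose that $b>m$, and put $\mu=mc/b$. Then $\mu\ge\eta$, because $m\ge\delta$ and $b\le D_*$. We find
\begin{gather*}
f_{00}=\mu,\qquad f_{10}=m-\delta+\mu,\qquad f_{11}=\mu-\eta,\\
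f_{01}=n-\delta-(c-\mu)=(b-m)+(\mu-\eta).
\end{gather*}
All four values are nonnegative. Furthermore, $c-\mu=c(b-m)/b\ge0$, so
\[
(m-\delta)(c-\mu)\le\mu(b-m)\le\mu f_{01}.
\]
It follows that
\[
f_{10}f_{01}=(m-\delta)(n-\delta)-(m-\delta)(c-\mu)+\mu f_{01}\ge\delta^2,
\]
and \eqref{eq:corner} holds. The choice $(0,c)$ is obtained by exchanging $(m,V_0,x)$ with $(n,U_0,y)$. \hfill$\square$

\section{Proof of Lemma \ref{le:big}}
\label{app:big}

Throughout this appendix, vectors and sums are restricted to the indices $k\ge2$, and we drop the tildes. The statement is homogeneous, so we rescale to $e=1$ and treat all quantities as real numbers. Put $h=2d_1\ge2$.

\textbf{Step 1: Choice of a multiplier.} Let $T$ be the larger root of $t^2-2t+S-h$. By \eqref{eq:bigproper}, $T\ge D$. Since $d_k\le1$, we have $0<S\le D\le T$. Therefore
\begin{equation}
2\le h=T^2-2T+S\le T(T-1). \label{eq:h}
\end{equation}
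This implies $T\ge2$, and then $h\ge S$. Set $\lambda=\min(T,h)$ and $\kappa=S(1+\lambda-S)$. We obtain
\begin{equation}
\max(2,S)\le\lambda\le T,\qquad\lambda\le h\le\lambda(T-1),\qquad\kappa\ge S. \label{eq:lambda}
\end{equation}

Since $g,g'\ge0$, we have $g+g'\le\frac\lambda2(g+g')$. The left-hand side of \eqref{eq:big} minus its right-hand side is thus at least
\[
\Gamma(\bv,\bu):=\sum_k(v_k+u_k)(1-d_k)-\sum_{i\ne k}v_iu_k-\frac\lambda2\big(\psi(\bv)+\psi(\bu)\big)+\chi(V)+\chi(U),
\]
where
\[
\chi(t)=\frac12\min_{0\le w\le1}\big\{hw+\lambda(1-w)(t-w)\big\}.
\]
We show that $\Gamma(\bv,\bu)\ge0$ for all $\mathbf0\le\bv,\bu\le\bd$.

\textbf{Step 2: Reduction to $\bu=\bv$.} Let $\bv^+$ and $\bv^-$ be the entrywise maximum and minimum of $\bv$ and $\bu$, with sums $V^+$ and $V^-$. The function $\chi$ is concave, being a minimum of affine functions. Since $V^++V^-=V+U$ and $V^-\le V,U\le V^+$, we get
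\[
\chi(V)+\chi(U)\ge\chi(V^+)+\chi(V^-).
\]
The rearrangement inequality gives $v_iu_k+u_iv_k\le v_i^+v_k^++v_i^-v_k^-$. The other terms of $\Gamma$ depend only on the unordered pairs $\{v_k,u_k\}$. Hence
\[
2\Gamma(\bv,\bu)\ge\Gamma(\bv^+,\bv^+)+\Gamma(\bv^-,\bv^-),
\]
and it is enough to treat $\bu=\bv$.

\textbf{Step 3: Reduction to two endpoints.} Put $x=\bd\cdot\bv/S\in[0,1]$. Then $\|\bv\|^2=Sx-\psi(\bv)$, and $\psi(\bv)\le Sx\bar x$ by the Cauchy--Schwarz inequality. If $w$ attains the minimum in $\chi(V)$, it follows that
\[
\Gamma(\bv,\bv)\ge\Phi:=2V-V^2-Sx-(1+\lambda)Sx\bar x+hw+\lambda\bar w(V-w).
\]
We have $V-Sx=\sum_kv_k(1-d_k)\in[0,T-S]$. For fixed $x$ and $w$, the function $\Phi$ is concave in $V$. So it suffices to prove $\Phi\ge0$ at $V=Sx$ and at $V=T-S\bar x$, for all $x,w\in[0,1]$.

\textbf{Step 4: The endpoint $V=Sx$.} Expanding, and using $h\ge\lambda$ and $w\ge wx$, we get
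\[
\Phi=\kappa x^2+\lambda w^2-\lambda Swx+(h-\lambda)w\ \ge\ \kappa x^2+\lambda w^2-\big(\lambda(S+1)-h\big)wx .
\]
This is nonnegative if $\lambda(S+1)-h\le2\sqrt{\kappa\lambda}$, which we now verify.

If $S<1$, then $\kappa\ge S\lambda$. Hence $\lambda(S+1)-h\le\lambda S\le\lambda\sqrt S\le\sqrt{\kappa\lambda}$.

If $S\ge1$, then $\kappa-\lambda=(S-1)(\lambda-S)\ge0$. Moreover, by \eqref{eq:h},
\[
h-\lambda(S-1)\ge h-T(S-1)=(T-1)(T-S)\ge0 .
\]
Hence $\lambda(S+1)-h\le2\lambda\le2\sqrt{\kappa\lambda}$.

\textbf{Step 5: The endpoint $V=T-S\bar x$.} Expand $\Phi$ in $\bar x$ and $\bar w$. The constant term is $2T-T^2-S+h=0$, and
\[
\Phi=\kappa\bar x^2+\lambda\bar w^2-\lambda S\bar w\bar x+S(2T-2-\lambda)\bar x+\big(\lambda(T-1)-h\big)\bar w .
\]
By \eqref{eq:lambda}, the last term is nonnegative and $2T-2-\lambda\ge\lambda-2\ge0$. Using $\bar x\ge\bar w\bar x$ and $\kappa,\lambda\ge S$, we conclude that
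\[
\Phi\ge\kappa\bar x^2+\lambda\bar w^2-2S\bar w\bar x\ge S(\bar x-\bar w)^2\ge0 .
\]
This proves the lemma. \hfill$\square$

\end{document}
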